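# Persistent Failure of Autonomous Regularizations for Bilevel Problems with a Planar Optimal Control Problem at the Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayen and Mairet approximate a bilevel problem by adding small vector fields to the control system at its lower level. They prove convergence if the lower-level solution is unique, or if every optimal trajectory is a limit of regularized ones, and they ask whether the second property always holds. We show that both properties, and convergence itself, fail on open sets of data. For every even $N\ge 6$, we construct a $C^2$-open set of planar Mayer problems with one input and one parameter. For some parameter value, each of them has a family of $2^N$ optimal trajectories of which at most $N^4$ can be approached, whatever the auxiliary vector field of class $C^2$. For planar autonomous Bolza problems, the same happens at every parameter value, with $\binom{N}{N/2}$ trajectories, provided that the auxiliary fields do not depend on the cost variable. In both classes, for large $N$, the scheme can return a wrong parameter from noise-free measurements. The results extend to the autonomous regularizations whose optimal trajectories are determined by their terminal point, such as the quadratic penalization of the control.

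**Keywords:** Bilevel optimization, optimal control, singular arcs, regularization, genericity.

**2020 Mathematics Subject Classification:** 49K15, 49K40, 49N45, 91A65.

## 1. Introduction

The parameters of a biological or mechanical model are often estimated under the assumption that the observed system behaves optimally. This gives a bilevel problem, in which a leader fits a parameter to measurements while a follower solves an optimal control problem (OCP). Bayen and Mairet [1] consider a follower governed by an autonomous affine system with one input. Building on Silva and Trélat [13], they add auxiliary vector fields of size $\varepsilon$, so that the OCP can be solved by shooting. They prove that the regularized bilevel values converge to the optimistic value [1, Theorem 4.3] under either of the following hypotheses.

(H) For each parameter, the OCP has only one optimal trajectory.

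(H”) For each parameter, every optimal trajectory is a limit of optimal trajectories of the regularized OCP.

Whether (H”) always holds is left open in [1, Remark 4.4]. The question of uniqueness is raised in [1, Section 5].

It is known that optimistic bilevel problems can be unstable. Royset [12] discusses this in general, Beck, Bienstock, Schmidt and Thürauf [3] exhibit an extremely sensitive instance, and Hillbrecht [9] gives a bilevel transport problem for which quadratic regularization does not converge. These are particular instances, and the available genericity results suggest that such behavior is exceptional. Bressan and Jiang [7] prove that Stackelberg equilibria are generically unique and stable in classes of smooth finite-dimensional games with one leader variable. Optimal control problems are generically well posed when the perturbations of the cost may depend on time [10]. For autonomous problems whose running cost is uniformly convex in the control, Bressan, Mazzola and Nguyen [8] prove that, for a generic terminal cost, the initial points with several optimal trajectories form a nowhere dense set. One could therefore hope to remove (H) and (H”) for generic data, or by a good choice of the auxiliary fields.

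In this work, we show that neither is possible in the class of problems of [1]. We construct an open set of planar Mayer problems, with a non-vanishing terminal gradient, on which the scheme fails for every auxiliary field of class $C^2$. There, the optimal parameter is one at which the follower has a tie. We also treat planar autonomous Bolza problems, the class to which the application in [1, Section 4.1] belongs. As in that application, we take the auxiliary fields independent of the cost variable. In this class we obtain more: on an open set of data, the follower has exponentially many optimal trajectories for *every* parameter. In particular, uniqueness is not generic for these problems. With suitable measurements, the regularized estimate lies near the left end of the parameter interval, whatever the true parameter.

The optimal trajectories of our examples make $N$ laps around the origin and choose between two routes on each lap. They join the same singular arc in finite time between two laps, and this survives perturbation. The laps can therefore be rearranged at no cost. After regularization, two optimal trajectories cannot merge. This forbids certain patterns of self-intersections, so that a regularized trajectory changes route at most four times. Two classical ideas are used: the behavior of extremals near a hyperbolic singular arc [5, 6, 11], and the cut-and-paste argument of the Morse and Aubry–Mather theories of minimizers [2]. The versions that we need are proved below.

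Section 2 presents the setting and two model problems. Section 3 describes the regularizations under study. Section 4 contains the main result and its application to parameter estimation, and Section 5 discusses its limits.

## 2. The bilevel optimization problem

We fix an even integer $N\ge6$ and set
$$\Theta:=[1,3],\qquad T:=(2N+1)\pi,\qquad t_j:=2\pi j-\tfrac\pi2\ \ (1\le j\le N),\qquad \gamma_j:=2\pi j+\tfrac\pi2\ \ (0\le j\le N).$$
The Euclidean norm is written $\|\cdot\|$. For $\theta\in\Theta$, the lower-level OCP is
$$\begin{cases}\text{minimize}\quad \phi(x(T))+\displaystyle\int_0^T\big(\ell_\theta(x)+u\,k_\theta(x)\big)\,dt,\\[2mm] \dot x=f_\theta(x)+u\,g_\theta(x),\quad x(0)=\xi\in\mathbb R^2,\quad u:[0,T]\to[-1,1]\ \text{measurable}.\end{cases}\tag{1}$$
The maps $f,g,\ell,k$ are of class $C^2$ in $(\theta,x)$, with at most linear growth in $x$, and $\phi$ is of class $C^2$. We call $D:=(f,g,\ell,k,\phi,\xi)$ a *problem*. The set of all problems is the Bolza class $\mathfrak B$. Those with $\ell=k=0$ form the Mayer class $\mathfrak M$.

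Convergence of problems means convergence of $\xi$ and locally uniform convergence of the maps and of their derivatives up to order two. This topology is metrizable, and its open sets are also open in the uniform and Whitney $C^2$ topologies.

The elements of $\mathfrak M$ are lower-level problems of [1] in dimension two. An element of $\mathfrak B$ becomes one in dimension three, with the terminal cost $\phi(x)+z$, once we add the cost variable defined by $\dot z=\ell_\theta+uk_\theta$, $z(0)=0$.

The set $S(\theta)$ of optimal trajectories of (1) is non-empty by Filippov's theorem. For a continuous function $J:(\mathbb R^2)^N\to\mathbb R_+$, the optimistic bilevel problem is
$$\alpha:=\inf\{J(x(t_1),\dots,x(t_N))\ ;\ \theta\in\Theta,\ x\in S(\theta)\}.\tag{2}$$

**Definition 2.1.** Let $x$ be a path with $\|x(t_j)\|\ne1$ for all $j$. Its *word* is the element $w\in\{-1,1\}^N$ given by $w_j:=\operatorname{sign}(\|x(t_j)\|-1)$. A word is *balanced* if $\sum_jw_j=0$. A *sign change* is an index $i$ such that $w_i\neq w_{i+1}$. □

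### 2.1. Two model problems

We use the polar coordinates $x=e^y(\cos s,\sin s)$, the angle $s$ being lifted continuously along paths. Let $\Omega:=\{|y|\le1\}$ and $\xi^0:=(1,0)$. We fix three functions of class $C^\infty$:

- $\chi:\mathbb R^2\to[0,1]$ equals $1$ on $\Omega$ and has compact support in $\mathbb R^2\setminus\{0\}$;
- $b:\mathbb R\to[0,1]$ is $2\pi$-periodic, equals $1$ when $|s-\frac\pi2|\le\frac12$, and is positive exactly when $|s-\frac\pi2|<1$ modulo $2\pi$;
- $\omega:\mathbb R\to\mathbb R_+$ vanishes exactly on $(-\infty,0]$.

For a constant $A\in(0,\frac1{10}]$ to be chosen, let $a(s):=A\,b(s-\pi)$ and
$$q_\theta:=\big(y^2-\theta^2a(s)^2\big)^2+b(s)y^2,\qquad \hat q_\theta:=q_\theta+\omega(\theta-2)\big(y-\theta a(s)\big)^2+\omega(2-\theta)\big(y+\theta a(s)\big)^2 .$$
The zero set of $q_\theta$ is the union of the two closed curves $y=\pm\theta a(s)$. They differ on one arc of the lower half-plane and coincide with the unit circle elsewhere. The zero set of $\hat q_\theta$ is the outer curve if $\theta>2$, the inner curve if $\theta<2$, and their union if $\theta=2$.

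The *Bolza model* is the controlled harmonic oscillator given by
$$f=(-x_2,x_1),\quad g=(0,\tfrac14),\quad \ell_\theta=\chi q_\theta+1-\chi,\quad k=0,\quad\phi(x)=\|x+\xi^0\|^2,\quad\xi=\xi^0.\tag{3}$$
Next, let $\hat\ell_\theta:=\chi\hat q_\theta+1-\chi$ and choose $\kappa>0$ with $\kappa T\sup_{\theta,x}\hat\ell_\theta(x)\le1$. The *Mayer model* is given by
$$f_\theta=(1-\kappa\hat\ell_\theta(x))\,(-x_2,x_1),\quad g=\chi(x)(\sin s)\,x,\quad\ell=k=0,\quad\phi(x)=x_2,\quad\xi=\xi^0.\tag{4}$$
In polar coordinates, the two systems read
$$\dot s=1+\tfrac u4e^{-y}\cos s,\quad\dot y=\tfrac u4e^{-y}\sin s\qquad\text{and}\qquad\dot s=1-\kappa\hat\ell_\theta,\quad\dot y=u\chi\sin s.\tag{5}$$
In both cases, $\frac3{10}\le\dot s\le2$ on $\Omega$.

For a word $w$, define $Y_{\theta,w}(s):=w_j\theta a(s)$ on $[\gamma_{j-1},\gamma_j]$ for $1\le j\le N$, and $Y_{\theta,w}:=0$ on the rest of $[0,T]$. For the Bolza model, let $W(\theta)$ be the set of balanced words. For the Mayer model, let
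$$W(\theta):=\{(-1,\dots,-1)\}\ \text{ if }\theta<2,\qquad W(2):=\{-1,1\}^N,\qquad W(\theta):=\{(1,\dots,1)\}\ \text{ if }\theta>2.$$

**Lemma 2.2.** *If $A$ is small enough, then in each model $S(\theta)=\{x_{\theta,w}\ ;\ w\in W(\theta)\}$ for all $\theta\in\Theta$, where $x_{\theta,w}$ runs along the curve $y=Y_{\theta,w}(s)$ from $s=0$ to $s=T$. The control of $x_{\theta,w}$ is unique and vanishes where $a(s)=0$. Moreover, $|s(t)-t|\le\frac1{10}$ on $[0,T]$, and $s(t)=t$ in the Mayer model.*

*Proof.* In the Mayer model, every trajectory satisfies $T-1\le s(T)\le T$. Hence $\phi(x(T))\ge0$, with equality if and only if $\hat\ell_\theta$ vanishes along $x$. This means that $s(t)=t$ and $y=Y_{\theta,w}(s)$ for some $w\in W(\theta)$. The control is then determined almost everywhere by $u\sin t=Y_{\theta,w}'(t)$. It is admissible for small $A$, because $|\sin s|>\frac12$ on the support of $a$.

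In the Bolza model, the cost is non-negative. It vanishes if and only if $q_\theta$ vanishes along $x$ and $x(T)=-\xi^0$. In that case $s(T)=(2N'+1)\pi$ for an integer $N'\geq 0$, and $N'\le2N$ since $\dot s\le2$. The trajectory follows a curve $y=Y(s)$ defined as above by a word $w$ of length $N'$. By (5), following this curve is equivalent to
$$u=\frac{4e^YY'}{\sin s-Y'\cos s}\quad\text{a.e.},\qquad\text{and then}\qquad\frac{dt}{ds}=1-Y'\cot s .$$
For small $A$, this control is admissible and $|t-s|\le\frac1{10}$ along the whole curve. An integration by parts shows that the travel time is
$$(2N'+1)\pi-\theta K\sum_{j=1}^{N'}w_j,\qquad\text{where }K:=\int_\pi^{2\pi}\frac{a(s)}{\sin^2s}\,ds>0 .$$
The second term is at most $\frac1{10}$ in absolute value. The travel time therefore equals $T$ if and only if $N'=N$ and $w$ is balanced. □

From now on, $A$ is fixed as in Lemma 2.2. A *neighborhood of the model* means either a neighborhood of (3) in $\mathfrak B$ or a neighborhood of (4) in $\mathfrak M$.

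## 3. Regularization of the lower-level OCP

An *autonomous regularization* of a problem $D$ is a family of OCPs of the form
$$\begin{cases}\text{minimize}\quad \phi(x(T))+\displaystyle\int_0^T\big(\ell_\theta(x)+u\,k_\theta(x)+\varepsilon L_\theta(x,u,v)\big)\,dt,\\[2mm] \dot x=f_\theta(x)+u\,g_\theta(x)+\varepsilon E_\theta(x,u,v),\quad x(0)=\xi,\quad(u(t),v(t))\in V.\end{cases}\tag{6}$$
Here $V$ is a compact subset of $[-1,1]\times\mathbb R^m$, for some $m\ge0$, that contains $[-1,1]\times\{0\}$. The maps $E$ and $L$ are bounded, and they are continuous in all their arguments together with their derivatives in $x$. We write $S_\varepsilon(\theta)$ for the set of optimal trajectories of (6). The regularized bilevel problem is
$$\alpha_\varepsilon:=\inf\{J(x(t_1),\dots,x(t_N))\ ;\ \theta\in\Theta,\ x\in S_\varepsilon(\theta)\}.\tag{7}$$

**Definition 3.1.** The regularization is *non-branching* if there is $\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $\theta\in\Theta$, the set $S_\varepsilon(\theta)$ is non-empty and two of its elements coincide whenever they have the same terminal point. □

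We have three examples in mind. The first two are the scheme of [1], including its spanning condition (H3). The auxiliary fields are supposed bounded and of class $C^2$, and they may depend on $\theta$.

(R1) $D\in\mathfrak M$, $V$ is the unit disc, $E=v\,g^2_\theta(x)$ and $L=0$, where $g_\theta$ and $g_\theta^2$ span $\mathbb R^2$ at every point.

(R2) $D\in\mathfrak B$, $V$ is the unit ball of $\mathbb R^3$ and $(E,L)=v_1G^2_\theta(x)+v_2G_\theta^3(x)$, where $(g_\theta,k_\theta)$, $G^2_\theta$ and $G_\theta^3$ span $\mathbb R^3$ at every point.

(R3) $V=[-1,1]$, $E=0$ and $L=u^2$.

The next lemma is the usual compactness argument, compare [1, Proposition 4.2].

**Lemma 3.2.** *Let $\theta_n\to\theta$, and suppose that one of the following holds:*

(a) *$D_n\to D$ and $(x_n,u_n)$ is optimal for (1) with the data $(D_n,\theta_n)$;*

(b) *$\varepsilon_n\downarrow0$ and $(x_n,u_n,v_n)$ is optimal for a fixed autonomous regularization of $D$ at $(\theta_n,\varepsilon_n)$.*

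*Then, along a subsequence, $x_n\to x$ uniformly and $u_n\rightharpoonup u$ weakly in $L^2$, where $(x,u)$ is optimal for (1) with the data $(D,\theta)$.*

*Proof.* Take any control of the $n$-th OCP and apply its component $u$ to (1) with the data $(D,\theta)$. The trajectories of the latter problem stay in a fixed bounded set. By Gronwall's lemma, the two trajectories and the two costs differ by $o(1)$, uniformly with respect to the control. Every admissible control of (1) arises in this way, so $(u_n)$ is a minimizing sequence for $(D,\theta)$. Since (1) is affine in $u$, weak convergence of admissible controls implies uniform convergence of the trajectories and convergence of the costs. Weak compactness gives the result. □

Let $\rho\in(0,A/2]$. We say that a pair $(\theta,x)$, with $x$ absolutely continuous, is *$\rho$-close to the model* if:

- $x$ takes its values in $\Omega$ and $\dot s\ge\frac15$ a.e.;
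- there are $\theta'\in\Theta$ and $w\in W(\theta')$ such that $|\theta-\theta'|\le\rho$ and each polar coordinate of $x$ differs from that of $x_{\theta',w}$ by at most $\rho$ on $[0,T]$.

Since $a=A$ on $[t_j-\frac12,t_j+\frac12]$, Lemma 2.2 gives
$$|y(t_j)-\theta'Aw_j|\le\rho,\qquad\text{hence}\qquad w_j\,y(t_j)\ge A/2.\tag{8}$$
Thus $w$ is the word of $x$. For $0\le j\le N$, there is a unique time $\tau_j$ with $s(\tau_j)=\gamma_j$. It satisfies $|\tau_j-\gamma_j|\le\frac3{20}$, and even $|\tau_j-\gamma_j|\le\rho$ in the Mayer case.

We call the restriction of $x$ to $[\tau_{j-1},\tau_j]$ its *$j$-th lap*. This lap meets the half-line $\Delta:=\{0\}\times(-\infty,0)$ exactly once, when $s=t_j$. At that time the angle of $x_{\theta',w}$ is within $\rho$ of $t_j$, so $y$ has the sign of $w_j$. In other words, *the $j$-th lap crosses $\Delta$ outside the unit circle if $w_j=1$, and inside it if $w_j=-1$.*

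**Lemma 3.3.** *For every $\rho\in(0,A/2]$, the model has a neighborhood in which every problem $D$ has the following properties.*

(i) *Every pair $(\theta,x)$ with $x\in S(\theta)$ is $\rho$-close to the model.*

(ii) *For every autonomous regularization of $D$ and all small $\varepsilon$, every pair $(\theta,x)$ with $x\in S_\varepsilon(\theta)$ is $\rho$-close to the model.*

*Proof.* For $D$ near the model, all admissible velocities on $\Omega$ satisfy $\dot s\ge\frac14$. Those of (6) then satisfy $\dot s\ge\frac15$ for small $\varepsilon$. If no neighborhood satisfied (i) with $\rho/2$ in place of $\rho$, a sequence of counterexamples would contradict Lemmas 3.2(a) and 2.2. For $D$ in such a neighborhood, (ii) follows in the same way from Lemma 3.2(b). □

**Proposition 3.4.** *For every $D$ in some neighborhood of the model, all regularizations of $D$ of the form* (R1), (R2) *or* (R3) *are non-branching.*

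*Proof.* Optimal controls exist because $V$ is convex, the dynamics is affine and the cost is convex in the control. The terminal point is free, so the Pontryagin Maximum Principle (PMP) holds in normal form, with $p(T)=-\nabla\phi(x(T))$.

For (R1) and (R2), the Hamiltonian is affine in $(u,v)$, and its linear part is respectively
$$\zeta=(p\cdot g_\theta,\ \varepsilon p\cdot g_\theta^2)\qquad\text{and}\qquad\zeta=\big(p\cdot g_\theta-k_\theta,\ \varepsilon(p,-1)\cdot G_\theta^2,\ \varepsilon(p,-1)\cdot G_\theta^3\big).$$
For (R2), the spanning condition gives $\zeta\ne0$. For (R1), Lemma 3.3 gives $x(T)\in\Omega$ for small $\varepsilon$, and $\nabla\phi\neq0$ on $\Omega$ if $D$ is close to the model. The adjoint equation being linear and homogeneous, $p$ never vanishes, and again $\zeta\ne0$. In both cases $(u,v)=\zeta/\|\zeta\|$. For (R3), $u$ is the projection of $(p\cdot g_\theta-k_\theta)/(2\varepsilon)$ onto $[-1,1]$.

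In all three cases, $(x,p)$ solves a differential equation with a locally Lipschitz right-hand side, and its terminal value is determined by $x(T)$. The conclusion follows from the Cauchy–Lipschitz theorem. □

## 4. Non-convergence analysis and illustration

We first prove that the laps of an optimal trajectory of (1) remain exactly closed when the model is perturbed.

**Proposition 4.1.** *For every $D$ in some neighborhood of the model, every $\theta\in\Theta$ and every $x\in S(\theta)$, one has*
$$x(\tau_0)=x(\tau_1)=\dots=x(\tau_N).$$
*In the Mayer case, this point depends only on $D$ and $\theta$.*

*Proof.* Set $H_0:=p\cdot f_\theta-\ell_\theta$ and $H_1:=p\cdot g_\theta-k_\theta$. With the Poisson bracket $\{P,Q\}:=\partial_pP\cdot\partial_xQ-\partial_xP\cdot\partial_pQ$, set
$$H_{01}:=\{H_0,H_1\},\qquad H_{001}:=\{H_0,H_{01}\},\qquad H_{101}:=\{H_1,H_{01}\}.$$
By the PMP, an optimal pair has a covector satisfying $\dot p=-\partial_x(H_0+uH_1)$ and $p(T)=-\nabla\phi(x(T))$. Along the extremal, $H_0+|H_1|$ equals a constant $\bar H$. The switching function $\sigma:=H_1(x,p)$ has a Lipschitz derivative, and
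$$\dot\sigma=H_{01},\qquad\ddot\sigma=H_{001}+uH_{101}\ \text{ a.e.},\qquad u=\operatorname{sign}\sigma\ \text{ a.e. on }\{\sigma\ne0\}.\tag{9}$$

*Step 1: the models.* Let $I_j:=[\gamma_j-\frac3{10},\gamma_j+\frac3{10}]$. On $I_j$, the trajectory $x_{\theta,w}$ satisfies $y=0$, $u=0$ and $|s-\gamma_j|\le\frac25$. Near this arc,
$$q_\theta=y^4+y^2,\qquad\hat q_\theta=y^4+\mu y^2,\qquad\text{where }\mu:=1+\omega(\theta-2)+\omega(2-\theta).$$
Define $\Psi(y,p):=(H_0,H_1,H_{01})$, evaluated at the point $x=(0,e^y)$.

In the Bolza model, $\nabla\ell_\theta$ vanishes along $x_{\theta,w}$ and $\nabla\phi$ vanishes at its terminal point, so $p\equiv0$. One finds
$$H_1=\tfrac14p_2,\qquad H_{01}=\tfrac14(p_1+\partial_{x_2}\ell_\theta),\qquad H_{101}=\tfrac1{16}\partial_{x_2}^2\ell_\theta .$$
Thus $H_{101}=\frac18\sin^2s$ on $I_j$. At $(y,p)=(0,0)$, the differential of $\Psi$ is $\big(-dp_1,\ \frac14dp_2,\ \frac14dp_1+\frac12dy\big)$.

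In the Mayer model, we use the canonical coordinates $(s,y,p_s,p_y)$. On $\Omega$,
$$H_0=p_s(1-\kappa\hat q_\theta),\qquad H_1=p_y\sin s,\qquad H_{01}=(1-\kappa\hat q_\theta)p_y\cos s+\kappa p_s\,\partial_y\hat q_\theta\,\sin s .$$
The terminal condition is $(p_s,p_y)=(1,0)$. Since $\nabla\hat q_\theta$ vanishes along $x_{\theta,w}$, we get $(p_s,p_y)\equiv(1,0)$. Thus $H_{101}=2\kappa\mu\sin^2s$ on $I_j$. At $(y,p_s,p_y)=(0,1,0)$, the differential of $\Psi$ is $(dp_s,\ dp_y,\ 2\kappa\mu\,dy)$.

In both models, $\sigma=0$ and $u=0$ on $I_j$, so (9) gives $H_{001}=0$ there. Moreover, $H_{101}\ge3\nu$ on $I_j$ for some $\nu>0$. Finally, $(y,p)$ takes the same value $\bar\zeta$ at all the times $\tau_j$, and $d\Psi(\bar\zeta)$ is invertible.

*Step 2: nearby optimal trajectories are singular around $\tau_j$.* Consider problems $D_n$ converging to the model, parameters $\theta_n$ and optimal pairs $(x_n,u_n)$. It suffices to prove the proposition for large $n$ along a subsequence. By Lemma 3.2, we may assume that $\theta_n\to\theta$, that $x_n\to x_{\theta,w}$ uniformly, and that $u_n$ converges weakly to the control of $x_{\theta,w}$. The covectors $p_n$ are bounded and equi-Lipschitz. Passing to the limit in the adjoint equation shows that they converge uniformly to the covector of Step 1. For large $n$, the $n$-th extremal therefore satisfies
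$$|H_{001}|\le\nu,\qquad H_{101}\ge2\nu,\qquad|\sigma_n|<\nu/200\qquad\text{on every }I_j.\tag{10}$$

We claim that $\sigma_n=0$ on $[\gamma_j-\frac15,\gamma_j+\frac15]$. Suppose that $\sigma_n(r)>0$ and $\dot\sigma_n(r)\ge0$ at a point $r$ of this interval. By (9) and (10), $\ddot\sigma_n\ge\nu$ wherever $\sigma_n>0$ in $I_j$. Hence $\sigma_n$ stays positive on $[r,r+\frac1{10}]$ and $\sigma_n(r+\frac1{10})\ge\nu/200$, contradicting (10). If $\dot\sigma_n(r)<0$, we argue backward in time. If $\sigma_n(r)<0$, we apply the same reasoning to $-\sigma_n$. This proves the claim.

*Step 3: the crossing points coincide.* Let $\Psi_n$ be the map $\Psi$ associated with $(D_n,\theta_n)$. Since $|\tau_j-\gamma_j|\le\frac3{20}$, Step 2 gives $\sigma_n(\tau_j)=\dot\sigma_n(\tau_j)=0$. Consequently,
$$\Psi_n\big(y_n(\tau_j),p_n(\tau_j)\big)=(\bar H_n,0,0)\qquad\text{for }0\le j\le N.\tag{11}$$
The maps $\Psi_n$ converge to $\Psi$ locally in $C^1$. Hence there is a ball centered at $\bar\zeta$ on which $\|d\Psi(\bar\zeta)^{-1}d\Psi_n-\mathrm{Id}\|\le\frac12$ for all large $n$, and $\Psi_n$ is injective on this ball. The points $(y_n(\tau_j),p_n(\tau_j))$ tend to $\bar\zeta$, so (11) shows that they coincide for large $n$.

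In the Mayer case, $\Psi_n$ is linear in $p$ and $\bar H_n\to1$. The point $(y_n(\tau_j),p_n(\tau_j)/\bar H_n)$ is then the only solution of $\Psi_n=(1,0,0)$ in the ball. The same holds for any second sequence of optimal trajectories with the data $(D_n,\theta_n)$, which proves the last assertion. □

**Proposition 4.2.** *For every sufficiently small $\rho>0$, the model has a neighborhood in which every problem has the following property.*

(i) *In the Bolza case, for every $\theta\in\Theta$, every balanced word is the word of an element of $S(\theta)$.*

(ii) *In the Mayer case, there is $\theta^*\in[2-\rho,2+\rho]$ such that every word is the word of an element of $S(\theta^*)$.*

*Proof.* We take a neighborhood in which Lemma 3.3 and Proposition 4.1 apply.

(i) Let $x\in S(\theta)$. Its word is balanced, and its laps are loops based at one point. Permute these loops, together with their controls. The problem being autonomous, we obtain an admissible trajectory on $[0,T]$ with the same terminal point and the same integral cost, hence an optimal one. The letter of a lap is read from its crossing with $\Delta$, so the word is permuted in the same way. This produces all balanced words.

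(ii) Let $\Theta_\pm$ be the set of those $\theta$ for which some element of $S(\theta)$ has $w_1=\pm1$. These two sets cover $\Theta$, and they are closed by Lemma 3.2(a) and (8). By Lemma 3.3, $\Theta_+\subset[2-\rho,3]$ and $\Theta_-\subset[1,2+\rho]$. In particular, $1\in\Theta_-$ and $3\in\Theta_+$. Since $\Theta$ is connected, there is $\theta^*\in\Theta_+\cap\Theta_-$, and $|\theta^*-2|\le\rho$.

All laps of all elements of $S(\theta^*)$ are loops based at the same point, and their durations lie in $[2\pi-2\rho,2\pi+2\rho]$. We claim that these durations are equal. In the model, $\nabla\phi\cdot f_\theta=-1$ at $-\xi^0$. If $\rho$ and the neighborhood are small enough, $\phi$ therefore decreases strictly along the flow of $f_{\theta^*}$ during a time $4\rho$, starting from the terminal point of any optimal trajectory. Suppose that a lap of $x\in S(\theta^*)$ is longer, by $r\in(0,4\rho]$, than a lap of some element of $S(\theta^*)$. Replacing the first lap by the second, we reach $x(T)$ at time $T-r$. Taking $u=0$ on $[T-r,T]$ then lowers the cost, which is impossible. This proves the claim.

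Any lap of an element of $S(\theta^*)$ can thus be replaced by any other such lap without losing optimality. Laps with both letters are available, so every word is obtained. □

The regularized problems behave in the opposite way.

**Proposition 4.3.** *Let $D$ lie in a neighborhood given by Lemma 3.3, and consider a non-branching autonomous regularization of $D$. There is $\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $\theta\in\Theta$, the word of every $x\in S_\varepsilon(\theta)$ has at most four sign changes.*

*Proof.* Choose $\varepsilon_0$ so that Definition 3.1 and Lemma 3.3(ii) apply. Since $s$ is increasing along $x$, we can write this trajectory as a graph $y=Y(s)$. The function $Y$ is continuous and $Y(t_j)$ has the sign of $w_j$.

Suppose that $w$ has at least five sign changes, and let $i_1<\dots<i_5$ be the first five. Then $w_{i_4}=-w_{i_1}$ and $w_{i_5}=-w_{i_2}$. The function
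$$\beta\mapsto Y(t_{i_1}+\beta)-Y(t_{i_4}+\beta)$$
has the sign of $w_{i_1}$ at $\beta=0$ and the opposite sign at $\beta=2\pi$, so it vanishes in $(0,2\pi)$. As $t_{i_4}-t_{i_1}\in2\pi\mathbb Z$, this gives times $r_1,r_3$ such that
$$x(r_1)=x(r_3),\qquad s(r_1)\in(t_{i_1},t_{i_1+1}),\qquad s(r_3)\in(t_{i_4},t_{i_4+1}).$$
In the same way, there are times $r_2,r_4$ such that
$$x(r_2)=x(r_4),\qquad s(r_2)\in(t_{i_2},t_{i_2+1}),\qquad s(r_4)\in(t_{i_5},t_{i_5+1}).$$
In particular, $r_1<r_2<r_3<r_4$. Let $\tilde x$ be obtained by running through the pieces of $x$, with their controls, in the order
$$[0,r_1],\quad[r_3,r_4],\quad[r_2,r_3],\quad[r_1,r_2],\quad[r_4,T].$$
Consecutive pieces match and (6) is autonomous. Hence $\tilde x$ is admissible, with the same terminal point and the same cost as $x$. Since the regularization is non-branching, $\tilde x=x$.

Now consider the first crossing of $\Delta$ after time $r_1$. For $x$, the coordinate $y$ at this crossing has the sign of $w_{i_1+1}$. For $\tilde x$, the crossing belongs to the piece $[r_3,r_4]$, and $y$ has the sign of $w_{i_4+1}=-w_{i_1+1}$. This is a contradiction. □

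We can now state the main result. The alternating word $w^*:=((-1)^j)_{1\le j\le N}$ is balanced and has $N-1\ge5$ sign changes.

**Theorem 4.4.** *Let $N\ge6$ be even. In each of the classes $\mathfrak M$ and $\mathfrak B$, there is a non-empty open set $\mathcal O$ such that every $D\in\mathcal O$ has the following properties.*

(i) *In the Mayer case, there is $\theta^*\in\Theta$ such that all $2^N$ words occur in $S(\theta^*)$. In the Bolza case, all $\binom N{N/2}$ balanced words occur in $S(\theta^*)$ for every $\theta^*\in\Theta$.*

(ii) *Consider any non-branching autonomous regularization of $D$. This includes every regularization of the form* (R1), (R2) *or* (R3)*. There is $\varepsilon_0>0$ such that every optimal trajectory $x^*$ of (1) whose word has at least five sign changes satisfies*
$$\max_{1\le j\le N}\|x(t_j)-x^*(t_j)\|\ge A\qquad\text{for all }\varepsilon\in(0,\varepsilon_0],\ \theta\in\Theta,\ x\in S_\varepsilon(\theta).$$
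*Thus* (H) *and* (H”) *fail. The optimal trajectories that can be approached have at most $N^4$ different words, even if the parameter varies with $\varepsilon$.*

(iii) *Let $x^*\in S(\theta^*)$ have the word $w^*$, and let $J(X_1,\dots,X_N):=\sum_j\|X_j-x^*(t_j)\|$. Then, with the regularization and $\varepsilon_0$ of* (ii)*,*
$$\alpha=0\qquad\text{and}\qquad\alpha_\varepsilon\ge A\quad\text{for all }\varepsilon\in(0,\varepsilon_0].$$

*Proof.* Let $\mathcal O$ be an open neighborhood of the model in which Lemma 3.3 and Propositions 3.4, 4.2 and 4.3 apply. Then (i) holds. In (ii), the words of $x$ and $x^*$ differ at some index $j$ by Proposition 4.3. It follows from (8) that
$$\|x(t_j)-x^*(t_j)\|\ge e^{A/2}-e^{-A/2}\ge A.$$
The number of words with at most four sign changes is $2\sum_{i=0}^4\binom{N-1}i\le N^4$. Finally, (iii) follows from (ii). □

**Remark 4.5.** The cost in (iii) is that of [1, Remark 2.1]. A gap remains if $J$ is changed by less than $A/2$ in the uniform norm.

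The sets $\mathcal O$ do contain problems to which the scheme of [1] applies. For (3), the spanning condition holds with $G^2=(1,0,0)$ and $G^3=(0,0,1)$, which are the fields used in [1, Section 4.1]. For (4), the second component of $g$ is $\chi\|x\|\sin^2s\ge0$. Replacing $g$ by $g+(0,\beta)$ with a small $\beta>0$ gives a problem in $\mathcal O$ for which the condition holds with $g^2=(1,0)$. In both cases the condition persists under uniformly small perturbations. □

**Remark 4.6.** Persistent non-uniqueness is easy to obtain in a Mayer problem whose terminal cost is minimal at an interior point of the reachable set. That is not the situation here: in Mayer form, the terminal cost of our examples has a non-zero gradient at the optimal terminal points.

In the Bolza case, (i) holds for an open set of initial conditions, while the value function is locally Lipschitz and hence differentiable almost everywhere. Differentiability of the value function at the initial point therefore does not imply uniqueness (compare [1, Remark 2.5]). □

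### 4.1. Illustration on a parameter estimation problem

We now show that the estimated parameter is also affected. Suppose that the measured output is the normalized radial displacement $h(x):=A^{-1}\chi(x)\log\|x\|$. Given measurements $d\in\mathbb R^N$, the leader minimizes
$$J(X_1,\dots,X_N):=\frac1N\sum_{j=1}^N\big(h(X_j)-d_j\big)^2 .$$
The *true parameter* $\theta^*$ is any point of $\Theta$ in the Bolza case. In the Mayer case, it is a value given by Proposition 4.2(ii).

**Corollary 4.7.** *Let $\delta\in(0,1)$, let $N\ge180/\delta$ be even, and set $\eta:=\delta/56$. The set $\mathcal O$ can be chosen so that $|\theta^*-2|\le\eta/2$ in the Mayer case, and so that the following holds for every $D\in\mathcal O$. Suppose that*
$$|d_j-(-1)^j\theta^*|\le\eta\qquad\text{for }1\le j\le N,$$
*a condition satisfied by the noise-free measurements of any $x^*\in S(\theta^*)$ with the word $w^*$. Then:*

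(i) *$\alpha\le\delta$, and every solution $(\theta,x)$ of (2) satisfies $|\theta-\theta^*|\le\delta$.*

(ii) *For every non-branching autonomous regularization and all small $\varepsilon$, one has $|\alpha_\varepsilon-1-(\theta^*)^2|\le\delta$, and every solution $(\theta_\varepsilon,x_\varepsilon)$ of (7) satisfies $\theta_\varepsilon\le1+\delta$.*

(iii) *In the Bolza case, the pessimistic value $\inf_\theta\sup_{x\in S(\theta)}J$ is within $\delta$ of $(1+\theta^*)^2$.*

*Proof.* Choose $\mathcal O$ as in Theorem 4.4, with $\rho(1+1/A)\le\eta/2$. Let $(\theta,x)$ be $\rho$-close to the model, with word $w$. By (8), $|h(x(t_j))-\theta w_j|\le\eta/2$. This proves the assertion on noise-free measurements. Set
$$c(w):=\frac1N\sum_j(-1)^jw_j,\qquad\Phi(\theta,w):=\frac1N\sum_j\big(\theta w_j-(-1)^j\theta^*\big)^2=\theta^2+(\theta^*)^2-2\theta\theta^*c(w).$$
With $J$ evaluated along $x$, the triangle inequality and the bound $\sqrt\Phi\le6$ give
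$$\big|\sqrt J-\sqrt\Phi\big|\le2\eta,\qquad|J-\Phi|\le28\eta=\delta/2.\tag{12}$$

(i) Since $\Phi(\theta^*,w^*)=0$, we have $\alpha\le4\eta^2$. At a solution of (2), it follows that $|\theta-\theta^*|\le\sqrt\Phi\le4\eta$.

(ii) By Proposition 4.3, the word of any $x\in S_\varepsilon(\theta)$ consists of at most five constant blocks. Each block contributes at most $1/N$ to $|c(w)|$, so $2\theta\theta^*|c(w)|\le90/N\le\delta/2$. By (12),
$$|J-\theta^2-(\theta^*)^2|\le\delta\qquad\text{for all }\theta\in\Theta,\ x\in S_\varepsilon(\theta).$$
Since $S_\varepsilon(1)\neq\emptyset$, this gives the estimate of $\alpha_\varepsilon$. It also gives $\theta_\varepsilon^2\le1+2\delta$, hence $\theta_\varepsilon\le1+\delta$.

(iii) The largest value of $\Phi(\theta,\cdot)$ is $(\theta+\theta^*)^2$. It is attained at the balanced word $-w^*$, which occurs in every $S(\theta)$. We conclude with (12). □

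For example, take $\theta^*=3$ in the Bolza case, with $\delta$ small. The exact bilevel problem returns a parameter close to $3$, whereas the regularized one returns a parameter close to $1$. The optimistic, regularized and pessimistic values are close to $0$, $10$ and $16$ respectively. The scheme thus approximates neither solution concept.

## 5. Concluding remarks

We have shown that the hypotheses (H) and (H”) of [1, Theorem 4.3] cannot be replaced by genericity of the data or by a suitable choice of smooth auxiliary fields, even with two states, one input and one parameter. The obstruction is the backward uniqueness of regularized extremals, which comes from the same regularity that makes shooting possible.

Three restrictions should be kept in mind. First, our auxiliary fields are of class $C^2$, whereas [1] only requires $C^1$. We use this to solve the state-adjoint system uniquely, a property that is also used in [1, Remark 3.3]. Second, the regularization must be autonomous in the planar state. Auxiliary fields depending on time or on the cost variable are not covered. Neither are methods that insert $J$ into the follower's cost [4], or that relax the follower's optimality [12]. Third, Propositions 4.1 and 4.3 both rely on the dimension being two. We do not know whether the scheme fails on an open subset of the full Mayer class in dimension three or more.
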